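# A Short Proof of the Fundamental Theorem of Structural Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional independence is *structural* if it is forced by the independence of an underlying family of random elements. Mayer's fundamental theorem identifies these independences. We give a short proof of it.

Formally, fix an independent family $U=(U_i)_{i\in I}$ on $(\Omega,\mathcal A,\mathbb P)$, with arbitrary index set and value spaces, and $\sigma(U)$-measurable random elements $X,Y,Z$. The theorem says that $X\perp\!\!\!\perp_P Y\mid Z$ holds for every $P\sim\mathbb P$ under which $U$ is independent exactly when the histories $\mathcal H(X|Z)$ and $\mathcal H(Y|Z)$ are almost surely disjoint.

We obtain both the theorem and the existence of the history from two covariance identities and the path of densities $(\mathrm dQ/\mathrm dP)^t$. The proof needs no infinite products of densities, no topology on measures and no Zorn argument. An appendix extends the result to $P\ll\mathbb P$.

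# 1 Introduction

Our aim is to prove the fundamental theorem of structural independence [1, Theorem 6.4.1] from first principles. We use only the textbook facts collected in Appendix B, and no result of [1].

Fix a probability space $(\Omega,\mathcal A,\mathbb P)$ and an independent family $U=(U_i)_{i\in I}$ of random elements on it. There is no restriction on the set $I$ or on the value spaces.

**In the following**, $X$, $Y$ and $Z$ are any random elements that are measurable w.r.t. $\sigma(U)$.

To express that an independence is due to the independence of $U$ alone, put

$$\triangle^\times:=\{P \text{ probability measure on }\mathcal A : P\sim\mathbb P\text{ and }U\text{ is independent under }P\},$$

where $\sim$ means having the same nullsets, and abbreviate

$$X\perp\!\!\!\perp_\times Y\mid Z\quad:\Leftrightarrow\quad\forall P\in\triangle^\times: X\perp\!\!\!\perp_P Y\mid Z .$$

The history $\mathcal H(X|Z)$ is the least $Z$-dependent set of indices $J$ such that, given $Z$, the family $U_J$ determines $X$ and is independent of the remaining $U_i$. We have to show that this least set exists, and that

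$$X\perp\!\!\!\perp_\times Y\mid Z\quad\Leftrightarrow\quad\mathcal H(X|Z)\cap\mathcal H(Y|Z)\overset{\text{a.s.}}=\emptyset .$$

The idea is to reweight the law of a single $U_i$. The conditional covariance of a function of $X$ and a function of $Y$ then becomes a quadratic polynomial in one parameter. If $X\perp\!\!\!\perp_\times Y\mid Z$, this polynomial vanishes. Its quadratic coefficient shows that $U_i$ cannot be correlated with both $X$ and $Y$. Its linear coefficient shows that a $U_i$ which is never correlated with $Y$ can be adjoined to $X$ without destroying the independence. Together these facts identify the history with the set of those $i$ for which $U_i$ is correlated with $X$ under some $P\in\triangle^\times$.

Section 2 compares this argument with earlier work, and Section 3 gives the definitions. The proof occupies Sections 4 to 6: we derive the covariance identities, construct the history, and conclude. Section 7 comments on other classes of measures. Appendix A treats $P\ll\mathbb P$ and is not used in the main proof.

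# 2 Related work

Structural independence is an analogue of $d$-separation [4] for arbitrary functions of independent variables. For finite spaces, the fundamental theorem is due to Garrabrant [2], who proved it by factoring polynomials. A second finite proof appears in [3]. The general theorem and all definitions in Section 3 are due to Mayer [1]. To our knowledge, his is the only earlier proof in this generality.

We keep several ideas from [1]. Our set $\mathcal R(X|Z)$ is a covariance description of the complement of Mayer's random index set of irrelevance. Identity (4) is a form of his Theorem 6.1.7. Our Lemma 5.2 and statement (5) correspond to his Theorems 6.2.2 and 6.3.3, and we deduce measurability from (5) as he does in Theorem 6.3.4. Appendix A splits a density as in his Lemma 5.3.

The simplification comes from replacing the three long parts of that proof.

| Task | In [1] | Here |
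|---|---|---|
| Showing that the history exists | Closure of generation under intersections and chains, then Zorn's lemma (4.2.5, 5.5–5.10) | No separate argument: it is part of Theorem 5.4 |
| Comparing different measures | Kakutani's theorem [5], truncation of infinite products, a density theorem via Fubini, continuity of conditioning (Appendix A, 6.2.1, 6.2.2) | One analytic path (Lemmas 4.2 and 4.3) |
| Passing from single indices to index sets | An infinite product expansion and two approximations of indicators by densities (6.1.3, 6.3.1–6.3.3) | Induction with identity (3) (Lemma 5.3) |

Identity (4) is also related to Yule's formula for the association created by mixing two populations [6], which underlies weak transitivity for binary variables [4]. Polynomial or analytic dependence on parameters is a standard tool for proving that dependence is generic, see [7] and [8]. In [1], finitely many marginals are interpolated linearly, with a simplification credited there to Garrabrant. We use instead the exponential arc familiar from information geometry, see e.g. [9]. It moves all marginals at once, so an infinite $I$ costs nothing extra.

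# 3 Random index sets and random families

As in [1], we take $(\Omega,\mathcal A,\mathbb P)$ to be complete and include the $\mathbb P$-nullsets in every $\sigma(\cdot)$. Equations between random variables hold almost surely. This has the same meaning for all $P\in\triangle^\times$.

We may assume $\mathcal A=\sigma(U)$. Indeed, our statements depend on a measure only through its restriction to $\sigma(U)$, and a measure on $\sigma(U)$ with density $\varphi$ extends to $\mathcal A$ as $\varphi\cdot\mathbb P$.

**Definition 3.1** (random index set): A $\sigma(Z)$-measurable random index set is a map $J$ from $\Omega$ to the subsets of $I$ such that $\{i\in J\}\in\sigma(Z)$ for each $i\in I$. Set operations are pointwise, and $\overline J:=I\setminus J$. We write $J\overset{\text{a.s.}}\subseteq K$ if $\{i\in J\setminus K\}$ is a nullset for each $i$, and $J\overset{\text{a.s.}}=K$ if both inclusions hold.

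**In the following**, $Z$ is fixed and all random index sets are $\sigma(Z)$-measurable.

**Definition 3.2** (random family): For a random index set $J$, let $U_J$ be the random element $\omega\mapsto(U_i(\omega))_{i\in J(\omega)}$, with

$$\sigma(U_J)=\sigma\big(D\cap\{i\in J\} : i\in I,\ D\in\sigma(U_i)\big).$$

Each $D\in\sigma(U_i)$ is the union of $D\cap\{i\in J\}$ and $D\cap\{i\in\overline J\}$, so

$$\sigma(U_J,U_{\overline J})=\sigma(U). \tag{1}$$

Intersecting the generator $D\cap\{i\in K\}$ with $\{i\in J\}\in\sigma(Z)$ shows that

$$J\overset{\text{a.s.}}\subseteq K\quad\Rightarrow\quad\sigma(U_J,Z)\subseteq\sigma(U_K,Z). \tag{2}$$

**Definition 3.3** (disintegration, generation, history): A random index set $J$ *disintegrates* $Z$ if $U_J\perp\!\!\!\perp_\times U_{\overline J}\mid Z$. It *generates* $X$ given $Z$ if, in addition, $\sigma(X)\subseteq\sigma(U_J,Z)$. The *history* $\mathcal H(X|Z)$ is a generating random index set that is almost surely contained in every other one.

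The history is clearly unique up to almost sure equality. We prove its existence in Theorem 5.4.

# 4 Two covariance identities

For a random element $V$, let $[V]$ be the set of $\sigma(V)$-measurable functions $\Omega\to[0,1]$. Since we always condition on $Z$, we write

$$E_P(f):=\mathbb E_P(f\mid Z),\qquad \operatorname{Cov}_P(f,g):=E_P(fg)-E_P(f)E_P(g).$$

These are $\sigma(Z)$-measurable random variables, and bounded $\sigma(Z)$-measurable factors can be pulled out of each argument.

We call $a,b\in[U]$ *always uncorrelated* if $\operatorname{Cov}_P(a,b)=0$ for all $P\in\triangle^\times$. Thus $X\perp\!\!\!\perp_\times Y\mid Z$ means that every $a\in[X]$ and every $b\in[Y]$ are always uncorrelated.

**Lemma 4.1**: Let $a,b\in[U]$ be always uncorrelated. For all $P\in\triangle^\times$, $i\in I$ and $d\in[U_i]$,

$$\operatorname{Cov}_P(ad,b)=E_P(a)\operatorname{Cov}_P(b,d), \tag{3}$$

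$$\operatorname{Cov}_P(a,d)\operatorname{Cov}_P(b,d)=0. \tag{4}$$

*Proof*: We drop the subscript $P$. For $s\in\{1,2\}$, let $Q_s$ be the normalization of $(1+sd)\cdot P$. This reweights only the $i$-th factor of the product law of $U$, so $Q_s\in\triangle^\times$. By Bayes' formula, for $f\in[U]$,

$$E_{Q_s}(f)=\frac{E(f)+sE(fd)}{1+sE(d)}=E(f)+\lambda_s\operatorname{Cov}(f,d),\qquad\lambda_s:=\frac{s}{1+sE(d)} .$$

Insert this into $E_{Q_s}(ab)=E_{Q_s}(a)E_{Q_s}(b)$, cancel $E(ab)=E(a)E(b)$, and divide by $\lambda_s>0$. This gives

$$\operatorname{Cov}(ab,d)-E(b)\operatorname{Cov}(a,d)=E(a)\operatorname{Cov}(b,d)+\lambda_s\operatorname{Cov}(a,d)\operatorname{Cov}(b,d).$$

The left side equals $E(abd)-E(ad)E(b)=\operatorname{Cov}(ad,b)$, again because $E(ab)=E(a)E(b)$. Since $\lambda_1<\lambda_2$, comparing $s=1$ with $s=2$ gives (4), and then (3). □

By (4), at almost every $\omega$ one of two covariances vanishes. We need to know that the vanishing one can be chosen independently of $P$ and $d$. For this we join any two measures by an analytic path.

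Call a function $[0,1]\to\mathbb R$ *regular* if it is continuous on $[0,1]$ and real analytic on $(0,1)$. If a product $FG$ of regular functions vanishes at all rational points, then $F\equiv0$ or $G\equiv0$. Indeed, $FG\equiv 0$ by continuity. If $F\not\equiv0$, then $G$ vanishes on an interval, and hence everywhere.

**Lemma 4.2**: Let $P,Q\in\triangle^\times$ and let $\varphi=\mathrm dQ/\mathrm dP$, chosen with values in $(0,\infty)$. For $t\in[0,1]$, let $P_t$ be the normalization of $\varphi^t\cdot P$, so that $P_0=P$ and $P_1=Q$. Then:

1. $P_t\in\triangle^\times$.
2. For each $f\in[U]$, there are versions of the $E_{P_t}(f)$ such that $t\mapsto E_{P_t}(f)(\omega)$ is regular for almost every $\omega$.

*Proof*: Since $0<\varphi^t\le\max(1,\varphi)$, the measure $P_t$ is well defined and equivalent to $\mathbb P$.

1. Fix $i\in I$. Let $\alpha$ and $\beta$ be the densities of $Q$ w.r.t. $P$ on $\sigma(U_i)$ and on $\sigma(U_{I\setminus\{i\}})$. For $A\in\sigma(U_i)$ and $B\in\sigma(U_{I\setminus\{i\}})$, independence under $P$ and $Q$ gives
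$$\int_{A\cap B}\alpha\beta\,\mathrm dP=Q(A)Q(B)=Q(A\cap B).$$
The sets $A\cap B$ form a $\cap$-stable generator of $\sigma(U)$, so $\varphi=\alpha\beta$. Hence $\int_{A\cap B}\varphi^t\,\mathrm dP=\int_A\alpha^t\,\mathrm dP\int_B\beta^t\,\mathrm dP$. So under $P_t$ each $U_i$ is independent of $U_{I\setminus\{i\}}$, which means that $U$ is independent.

2. Put $\psi_n:=\sqrt\varphi\,(\log\varphi)^n/n!$. The exponential series gives
$$\varphi^t=\sum_{n\ge0}(t-\tfrac12)^n\psi_n,\qquad\sum_{n\ge0}2^{-n}|\psi_n|=\max(1,\varphi)\in L^1(P).$$
Therefore $\sum_n2^{-n}|E_P(\psi_nf)|<\infty$ almost surely. By dominated convergence,
$$S_f(t):=\sum_{n\ge0}(t-\tfrac12)^nE_P(\psi_nf)$$
is a version of $E_P(\varphi^tf)$ for each $t\in[0,1]$. For almost every $\omega$, this power series converges uniformly on $[0,1]$, so it is regular. Almost surely, $S_1(t)\ge E_P(\min(1,\varphi))>0$ holds for all rational $t$, and hence for all $t$. By Bayes' formula, $S_f(t)/S_1(t)$ is the required version. □

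**Lemma 4.3**: Let $a,b\in[U]$ be always uncorrelated. For all $P,Q\in\triangle^\times$, $i\in I$ and $d,e\in[U_i]$,

$$\operatorname{Cov}_P(a,d)\operatorname{Cov}_Q(b,e)=0 .$$

*Proof*: Take $P_t$ from Lemma 4.2, put $d_t:=(1-t)d+te\in[U_i]$, and let

$$F(t):=\operatorname{Cov}_{P_t}(a,d_t),\qquad G(t):=\operatorname{Cov}_{P_t}(b,d_t).$$

Both are polynomials in $t$ and in finitely many $E_{P_t}(f)$ with fixed $f\in[U]$. So they have versions that are regular for almost every $\omega$. By (4), almost surely $F(t)G(t)=0$ for all rational $t$. Hence, for almost every $\omega$, we have $F\equiv0$ or $G\equiv0$. In both cases $F(0)G(1)=0$. □

# 5 Construction of the history

We write down a candidate for the history and then check that it satisfies Definition 3.3. Recall that any family of events has an almost sure union: a union of countably many of its members that contains each member up to a nullset (Lemma B.3).

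**Definition 5.1** (relevant indices): Let $\mathcal R(X|Z)$ be the random index set for which $\{i\in\mathcal R(X|Z)\}$ is the almost sure union of the events

$$\{\operatorname{Cov}_P(a,d)\ne0\}\in\sigma(Z),\qquad P\in\triangle^\times,\ a\in[X],\ d\in[U_i].$$

It matters that $P$ varies. The sum modulo 2 of two independent fair bits is independent of each of them, but it becomes correlated with one bit as soon as the other is biased.

**Lemma 5.2** (exclusion): If $X\perp\!\!\!\perp_\times Y\mid Z$, then $\mathcal R(X|Z)\cap\mathcal R(Y|Z)\overset{\text{a.s.}}=\emptyset$.

*Proof*: The event $\{i\in\mathcal R(X|Z)\cap\mathcal R(Y|Z)\}$ is a countable union of events $\{\operatorname{Cov}_P(a,d)\operatorname{Cov}_Q(b,e)\ne0\}$ with $a\in[X]$, $b\in[Y]$ and $d,e\in[U_i]$. Each of them is a nullset by Lemma 4.3. □

**Lemma 5.3** (absorption): If $X\perp\!\!\!\perp_\times Y\mid Z$ and $J\cap\mathcal R(Y|Z)\overset{\text{a.s.}}=\emptyset$, then $(X,U_J)\perp\!\!\!\perp_\times Y\mid Z$.

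*Proof*: Fix $b\in[Y]$, and let $M$ be the set of those $a\in[U]$ that are always uncorrelated with $b$. By assumption, $[X]\subseteq M$. For $a\in M$, $d\in[U_i]$ and $P\in\triangle^\times$, identity (3) gives

$$\operatorname{Cov}_P\big(a\,d\,1_{\{i\in J\}},\,b\big)=E_P(a)\,1_{\{i\in J\}}\operatorname{Cov}_P(b,d)=0,$$

because $\operatorname{Cov}_P(b,d)$ vanishes almost surely outside $\{i\in\mathcal R(Y|Z)\}$. So $M$ is closed under multiplication by $d\,1_{\{i\in J\}}$. By induction, $M$ contains the indicators of all events

$$A\cap\bigcap_{k=1}^n\big(D_k\cap\{i_k\in J\}\big),\qquad n\ge0,\ A\in\sigma(X),\ i_k\in I,\ D_k\in\sigma(U_{i_k}).$$

These form a $\cap$-stable generator of $\sigma(X,U_J)$. The events whose indicator lies in $M$ form a Dynkin system, which therefore contains $\sigma(X,U_J)$. □

**Theorem 5.4** (existence of the history): The history exists, and $\mathcal H(X|Z)\overset{\text{a.s.}}=\mathcal R(X|Z)$.

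*Proof*: Let $H:=\mathcal R(X|Z)$.

'Disintegration': A constant is independent of $X$ given $Z$ under every measure, and $\overline H$ is disjoint from $\mathcal R(X|Z)$. So absorption gives $U_{\overline H}\perp\!\!\!\perp_\times X\mid Z$. Exclusion then gives $H\cap\mathcal R(U_{\overline H}|Z)\overset{\text{a.s.}}=\emptyset$. Absorption, now with $Y=U_{\overline H}$ and $J=H$, yields

$$(X,U_H)\perp\!\!\!\perp_\times U_{\overline H}\mid Z. \tag{5}$$

In particular, $H$ disintegrates $Z$.

'Generation': Let $A\in\sigma(X)$ and $f:=1_A-\mathbb P(A\mid U_H,Z)$. For $B\in\sigma(U_H)$ and $C\in\sigma(U_{\overline H})$, (5) and the tower property give

$$E_{\mathbb P}(f1_B1_C)=E_{\mathbb P}(f1_B)\,E_{\mathbb P}(1_C)=0 .$$

By (1), the sets $B\cap C$ form a $\cap$-stable generator of $\sigma(U)$. Since $f$ is $\sigma(U)$-measurable and integrates to zero over all of them, $f=0$. Thus $A\in\sigma(U_H,Z)$.

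'Minimality': Let $J$ generate $X$ given $Z$. Let $P\in\triangle^\times$, $a\in[X]$ and $d\in[U_i]$. Then $a$ is $\sigma(U_J,Z)$-measurable and $d\,1_{\{i\notin J\}}$ is $\sigma(U_{\overline J})$-measurable. As $J$ disintegrates $Z$,

$$1_{\{i\notin J\}}\operatorname{Cov}_P(a,d)=\operatorname{Cov}_P\big(a,\,d\,1_{\{i\notin J\}}\big)=0 .$$

So each event in Definition 5.1 lies in $\{i\in J\}$ up to a nullset, and $H\overset{\text{a.s.}}\subseteq J$. □

# 6 The fundamental theorem of structural independence

**Theorem 6.1** (fundamental theorem): Let $U=(U_i)_{i\in I}$ be any independent family of random elements on $(\Omega,\mathcal A,\mathbb P)$. For all $\sigma(U)$-measurable random elements $X$, $Y$ and $Z$, the histories $\mathcal H(X|Z)$ and $\mathcal H(Y|Z)$ exist, and

$$\big(\forall P\in\triangle^\times:X\perp\!\!\!\perp_PY\mid Z\big)\quad\Leftrightarrow\quad\mathcal H(X|Z)\cap\mathcal H(Y|Z)\overset{\text{a.s.}}=\emptyset .$$

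*Proof*: By Theorem 5.4, the histories exist and are almost surely equal to $\mathcal R(X|Z)$ and $\mathcal R(Y|Z)$.

'$\Rightarrow$' (completeness): This is Lemma 5.2.

'$\Leftarrow$' (soundness): Let $H:=\mathcal H(X|Z)$. Then $\mathcal H(Y|Z)\overset{\text{a.s.}}\subseteq\overline H$. Generation and (2) give

$$\sigma(X)\subseteq\sigma(U_H,Z),\qquad\sigma(Y)\subseteq\sigma(U_{\overline H},Z). \tag{6}$$

Since $H$ disintegrates $Z$, the two larger $\sigma$-algebras are independent given $Z$ under every $P\in\triangle^\times$. □

# 7 Further work

Sections 4 to 6 use the independence of $U$ only to obtain two closure properties of $\triangle^\times$. Up to normalization, if $P$ and $Q$ belong to the class, then so do

1. $(1+sd)\cdot P$, for $i\in I$, $d\in[U_i]$ and $s\in\{1,2\}$;
2. $(\mathrm dQ/\mathrm dP)^t\cdot P$, for $t\in[0,1]$.

Theorem 6.1 therefore holds for every class of measures equivalent to $\mathbb P$ that contains $\mathbb P$ and has these two properties, provided disintegration is defined through that class. One example is the class of positive distributions that factorize over a finite undirected graph, where the $U_i$ are the configurations on the cliques.

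The conditional systems proposed in [1, Section 10.2] are not covered in general, because these operations need not preserve a directed Markov condition. We leave that case open.

# A Absolutely continuous product measures

Two complements to the theorem are stated in [1]. Disintegration can be tested under $\mathbb P$ alone (Lemma 5.3 there), and $P\sim\mathbb P$ can be weakened to $P\ll\mathbb P$ (Remark 1.1 there). One lemma gives both.

**Lemma A.1**: Let $J$ be a random index set with $U_J\perp\!\!\!\perp_{\mathbb P}U_{\overline J}\mid Z$. Then $U_J\perp\!\!\!\perp_PU_{\overline J}\mid Z$ for every probability measure $P\ll\mathbb P$ under which $U$ is independent. In particular, $J$ disintegrates $Z$.

*Proof*: Let $\varphi=\mathrm dP/\mathrm d\mathbb P$. For finite $K\subseteq I$, let $\varphi_K:=\mathbb E_{\mathbb P}(\varphi\mid U_K)$ be the density on $\sigma(U_K)$. As $U$ is independent under both measures, $\varphi_K=\prod_{i\in K}\varphi_{\{i\}}$. Thus $\varphi_K=gh$, where

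$$g:=\prod_{i\in K\cap J}\varphi_{\{i\}},\qquad h:=\prod_{i\in K\cap\overline J}\varphi_{\{i\}} .$$

Here $g$ is $\sigma(U_J)$-measurable and $h$ is $\sigma(U_{\overline J})$-measurable. Both are dominated by the integrable function $\prod_{i\in K}(1+\varphi_{\{i\}})$. Write $E=E_{\mathbb P}$. For $a\in[U_J]$ and $b\in[U_{\overline J}]$, the assumption gives

$$E(\varphi_Kab)\,E(\varphi_K)=E(ga)E(hb)E(g)E(h)=E(\varphi_Ka)\,E(\varphi_Kb).$$

The function $\varphi$ is measurable w.r.t. countably many of the $U_i$. By Theorem B.5, $\varphi_K\to\varphi$ in $L^1(\mathbb P)$ along some increasing sequence of finite sets $K$. The four outer conditional expectations then converge in $L^1(\mathbb P)$, and almost surely along a subsequence. Hence

$$E(\varphi ab)\,E(\varphi)=E(\varphi a)\,E(\varphi b).$$

Divide by $E(\varphi)^2$, which is positive $P$-almost surely. Bayes' formula gives $\operatorname{Cov}_P(a,b)=0$ $P$-almost surely. □

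**Corollary A.2**: The histories $\mathcal H(X|Z)$ and $\mathcal H(Y|Z)$ are almost surely disjoint if and only if $X\perp\!\!\!\perp_PY\mid Z$ for every probability measure $P\ll\mathbb P$ under which $U$ is independent.

*Proof*: '$\Rightarrow$': Combine (6) with Lemma A.1 for $J=\mathcal H(X|Z)$.

'$\Leftarrow$': These measures include $\triangle^\times$, so Theorem 6.1 applies. □

# B Well-known definitions and theorems

We state the standard facts in the form in which they are used above. See [10] for background.

**Definition B.1** (conditional independence): $V\perp\!\!\!\perp_PW\mid Z$ means that $E_P(fg)=E_P(f)E_P(g)$ $P$-almost surely for all indicators $f\in[V]$ and $g\in[W]$. The identity then extends to all $\sigma(V,Z)$-measurable $f$ and $\sigma(W,Z)$-measurable $g$ that are both bounded or both nonnegative.

**Lemma B.2** (Bayes' formula): Let the probability measure $Q$ be the normalization of $w\cdot P$, where $w\ge0$ is $P$-integrable. Let $f$ be bounded and measurable. Then, $Q$-almost surely, $E_P(w)>0$ and $E_Q(f)=E_P(wf)/E_P(w)$.

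**Lemma B.3** (almost sure union): Every family of events has a countable subfamily whose union contains each member of the family up to a nullset. This union is unique up to a nullset.

*Proof*: The unions of countable subfamilies are closed under countable unions, so one of them has maximal probability. Adding any further member changes it only by a nullset. Any two unions with the stated property contain each other up to a nullset. □

**Theorem B.4** (Dynkin): A Dynkin system is a set system that contains $\Omega$ and is closed under proper differences and countable disjoint unions. If it contains a $\cap$-stable system, then it contains the $\sigma$-algebra generated by that system.

**Theorem B.5** (Lévy): If $\mathcal F_1\subseteq\mathcal F_2\subseteq\dots$ are $\sigma$-algebras and $\varphi\in L^1(\mathbb P)$ is $\sigma(\bigcup_n\mathcal F_n)$-measurable, then $\mathbb E_{\mathbb P}(\varphi\mid\mathcal F_n)\to\varphi$ in $L^1(\mathbb P)$.

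Theorem B.5 is needed only in Appendix A.
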